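\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Insensitivity of Join-Below-Threshold in large multi-core clusters: a proof for equal core speeds and a counterexample for unequal speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Join-Below-Threshold (JBT) sends each job to a random server whose queue is below its threshold. The mean-field fixed point depends on the job size distribution only through its mean, and simulations by Horv\'ath, Scully and Van Houdt suggested that large clusters share this insensitivity. We show that this is false in general. We consider multi-core servers with one job per core and no waiting room. For a cluster with three server types, thresholds at most two and phase-type job sizes, the stationary state has no deterministic limit, and the mean system time stays bounded away from its mean-field value. In contrast, when all cores have the same speed, we prove asymptotic insensitivity for all thresholds, all subcritical loads and every job size distribution with finite mean.
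\end{abstract}

\section{Introduction}

Large server clusters are usually analysed under the assumption that job sizes are exponential. The queue lengths then form a Markov population process, and performance measures can be computed from the fixed point of its mean-field equation. Horv\'ath and M\'esz\'aros \cite{HM} carry this out for several load balancing principles, allowing heterogeneous servers whose service rate depends on the queue length.

Real job sizes are rarely exponential. For servers that share their capacity among jobs, the usual justification for the assumption is \emph{insensitivity}: the fixed point is the same for all job size distributions with a given mean. This is useful only if the finite system concentrates around the fixed point.

We examine this question for Join-Below-Threshold (JBT), which performs best in the heterogeneous experiments of \cite{HM}. Horv\'ath, Scully and Van Houdt \cite{HSV} proved stationary mean-field convergence for JBT with exponential job sizes when the fixed point is unique. They also gave simulation evidence that the limit is insensitive. The failures of convergence described in \cite{HM,HSV} come from non-monotone service rate curves with several fixed points.

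Our servers have linear service rate curves and no waiting room, and the fixed point is always unique. We prove two results.
\begin{enumerate}
\item \emph{JBT is not asymptotically insensitive in general} (Theorem \ref{t:counter}). We construct a subcritical cluster with thresholds $1$, $1$ and $2$, and a mixture of two Erlang distributions for the job sizes. In the stationary regime the state does not concentrate, and the mean system time does not converge to its mean-field value.
\item \emph{JBT is asymptotically insensitive when all cores have the same speed} (Theorem \ref{t:equal}). This holds for all thresholds, all subcritical loads and all job size distributions with finite mean. It also holds when available servers are chosen with weights that depend on their type and queue length.
\end{enumerate}
The counterexample has extreme parameters, and we do not show that its error is large. Identical servers with nonlinear service rate curves are covered by neither result.

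Sections \ref{ss:lit}--\ref{ss:pop} review earlier work and the tools we use. Section \ref{s:cluster} defines the cluster and states the results. Section \ref{s:equal} treats equal core speeds, Section \ref{s:counter} constructs the counterexample, and Section \ref{s:concl} concludes. Two lemmas about a single server are proved in the Appendix.

\subsection{Load balancing with general job sizes}
\label{ss:lit}

Some principles are insensitive for every system size. One example selects a server with probability proportional to its number of free places \cite{BJP,JP}. When all thresholds are $1$, this is JBT, so a counterexample needs a threshold of at least $2$.

For JSQ($d$), the independence ansatz of Bramson, Lu and Prabhakar \cite{BLP} predicts asymptotic insensitivity under processor sharing. Kielanski and Van Houdt \cite{KV} proved this for hyperexponential job sizes of order two by monotonicity. For JSQ($d$) in loss systems, Vasantam, Mukhopadhyay and Mazumdar \cite{VMM} proved that the fixed point is unique and insensitive. For Join-Idle-Queue, Foss and Stolyar \cite{FS} treated general job sizes at loads below $1/2$, and Liu, Gong and Ying \cite{LGY} treated a class of zero-waiting principles with Coxian job sizes.

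Oscillating mean-field limits of closed queueing networks were found by Rybko, Shlosman and Vladimirov \cite{RSV}. Entropy has been used to study the outputs of queues \cite{PG} and the long-time behaviour of many-server fluid equations \cite{AKKR}. In Section \ref{s:equal} we apply it to the finite system, conditioned on all arrival times and job sizes.

\subsection{Loss queues}

Consider a server with $M$ cores of speed $r$ and no waiting room. Job sizes are i.i.d.\ with mean $1$ and tail $\bar G$. While the server holds $i<M$ jobs, new jobs arrive at rate $a_i$.

\begin{theorem}[Erlang's formula \cite{Brumelle,Kelly}]
\label{t:erlang}
The stationary probability of $i$ jobs is proportional to $a_0\cdots a_{i-1}/(r^i\,i!)$. Given $i$, the remaining job sizes are independent with density $\bar G$. For Erlang job sizes and constant $a_i$, the stationary queue length process is reversible.
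\end{theorem}

\subsection{Population processes and periodic orbits}
\label{ss:pop}

For phase-type job sizes, the cluster is a density-dependent population process. We use the following form of Kurtz's theorem.

\begin{theorem}[Transient convergence \cite{DN}]
\label{t:kurtz}
Suppose that the rates converge uniformly to Lipschitz-continuous rates in a neighbourhood of a compact set. For $T,\delta>0$ there is $c>0$ with the following property. For large $N$, uniformly over initial states whose mean-field trajectory stays in the set up to time $T$, the process stays within $\delta$ of that trajectory on $[0,T]$ with probability at least $1-e^{-cN}$.
\end{theorem}

\begin{theorem}[Hopf bifurcation \cite{Kuz}]
\label{t:hopf}
Let a smooth family of vector fields, with parameter $\vartheta$, have an equilibrium $u^*$. Suppose that at $\vartheta_c$ the Jacobian has simple eigenvalues $\pm i\omega\ne0$, and that all other eigenvalues have negative real part. Suppose that the branch $z_1(\vartheta)$ through $i\omega$ has $\Re z_1'(\vartheta_c)>0$.

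Then there is a smooth family of periodic orbits of small amplitude $\xi$, with parameters $\vartheta(\xi)=\vartheta_c+O(\xi^2)$ and frequencies $\Omega(\xi)=\omega+O(\xi^2)$. If $\Re z_1(\vartheta(\xi))/\xi^2$ has a positive limit, then for small $\xi$ the orbit is asymptotically stable, and its basin of attraction contains points arbitrarily close to $u^*$.
\end{theorem}

\section{Server clusters}
\label{s:cluster}

There are $N$ servers of $K$ types, and the ratio of type $k$ converges to $\gamma_k>0$. A server of type $k$ has $M_k$ cores of speed $r_k$, and each job occupies one core. Its service rate curve is
\[
\mu_i^{(k)}=i\,r_k,\qquad 0\le i\le M_k .
\]
These curves satisfy both monotonicity conditions of \cite{HM}: the total rate is nondecreasing, and the rate per job is nonincreasing.

Jobs arrive in a Poisson process of rate $N\lambda$. Their sizes are i.i.d., positive, and have distribution $G$ with mean $1$. We assume that the load is subcritical:
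\begin{equation}
\label{eq:stable}
0<\lambda<\sum_k\gamma_kM_kr_k .
\end{equation}

A server is \emph{available} if it holds fewer than $M_k$ jobs. JBT chooses an available server uniformly. \emph{Weighted JBT} chooses a type $k$ server with $i$ jobs with probability proportional to a fixed weight $w_i^{(k)}$, where $w_i^{(k)}>0$ for $i<M_k$ and $w^{(k)}_{M_k}=0$. JBT is the case where all positive weights are $1$.

A job that finds no available server is lost. In the terms of \cite{HM}, each buffer size equals the threshold. The loss probability tends to $0$ in both of our theorems. The number of jobs is dominated by an M/G/$\infty$ queue, so the cluster regenerates when it empties and has a unique stationary regime.

\subsection{Fixed point and mean system time}

Let $x_i^{(k),N}(t)$ be the number of type $k$ servers with $i$ jobs, divided by $N$. From now on, $x^N(t)$ is stationary. Put
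\[
y(x)=\sum_{k,i}w_i^{(k)}x_i^{(k)},\qquad L(x)=\sum_{k,i}i\,x_i^{(k)} .
\]
An available server of weight $w$ receives jobs at rate $aw$, where $a=\lambda/y(x^N)$. If $a$ were constant, Theorem \ref{t:erlang} would give the distribution
\[
\nu_i^{(k)}(a)=c_k(a)\,\frac{(a/r_k)^i}{i!}\prod_{j<i}w_j^{(k)},\qquad \sum_i\nu_i^{(k)}(a)=\gamma_k .
\]
Each $\nu^{(k)}(a)$ increases stochastically with $a$. The throughput
\[
a\,y(\nu(a))=\sum_{k,i}i\,r_k\,\nu_i^{(k)}(a)
\]
increases strictly from $0$ to the right-hand side of \eqref{eq:stable}. It therefore equals $\lambda$ at a unique point $a^*$.

The mean-field fixed point is $\nu=\nu(a^*)$, and its mean system time is $H=L(\nu)/\lambda$. Neither depends on $G$. Let $H^N$ be the stationary mean system time of accepted jobs in the finite cluster.

\subsection{Main results}

\begin{theorem}[Insensitivity for equal core speeds]
\label{t:equal}
Assume \eqref{eq:stable} and $r_1=\dots=r_K$. For weighted JBT and every job size distribution $G$ with mean $1$, we have $x^N(0)\to\nu$ in probability.
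\end{theorem}

By exchangeability within types, the queue lengths of any fixed number of servers are then asymptotically independent.

\begin{theorem}[Sensitivity for unequal core speeds]
\label{t:counter}
There is a JBT cluster satisfying \eqref{eq:stable}, with $K=3$ and thresholds $1,1,2$, and a mixture $G$ of two Erlang distributions with mean $1$, for which the following hold.
\begin{enumerate}
\item With exponential job sizes, $x^N(0)\to\nu$ in probability and $H^N\to H$.
\item With job size distribution $G$, no subsequence of $x^N(0)$ converges in probability to a constant, and
\[
\limsup_{N\to\infty}H^N<H .
\]
\end{enumerate}
In both cases the loss probability tends to $0$.
\end{theorem}

\section{Equal core speeds}
\label{s:equal}

We may take $r_k=1$. A job is accepted exactly when some core is free, and its duration does not depend on where it is sent. Hence the accepted jobs and their departure times are determined by the input. We will show that, read backwards in time, departures obey almost the same dispatch rule as arrivals. Their effects on $y$ then cancel.

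Fix $T>0$. Constants in this section may depend on $T$, but not on $N$. An \emph{event} is an accepted arrival or a departure. Events occur at distinct times almost surely. For an event at time $t$, let $\epsilon_t=1$ for an arrival and $\epsilon_t=-1$ for a departure. A superscript $\circ$ denotes the state without the job concerned, that is, before the arrival or after the departure. Sums over $t$ run over the events in $(0,T]$.

\subsection{Cancellation of arrivals and departures}

By Theorem \ref{t:erlang}, the total number of jobs $n(t)$ is Poisson with mean $N\lambda$, conditioned not to exceed the number of cores. Thus $\E|n(t)-N\lambda|=O(\sqrt N)$. By \eqref{eq:stable}, there are $\delta,y_0>0$ such that, for large $N$, $y\ge y_0$ whenever $n\le N(\lambda+\delta)$. The probability that $n>N(\lambda+\delta)$ is exponentially small.

\begin{lemma}
\label{l:cancel}
Let $\phi$ be Lipschitz-continuous on $\{y\ge y_0\}$, and $O(\log N)$ on the states of the $N$-server cluster with $y>0$. Then
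\[
\E\Big|\sum_t\epsilon_t\,\phi(x_t^\circ)\Big|=O(\sqrt N).
\]
\end{lemma}

\begin{proof}
In stationarity, each level is crossed upwards and downwards at the same rate. The expected number of events with $n_t^\circ=j$ is therefore at most $2N\lambda T\,\P(n(0)=j)$. In particular, states with $y<y_0$ contribute $o(1)$, and we may replace $\phi$ by a Lipschitz extension from $\{y\ge y_0\}$.

Now $\epsilon_t$ is the jump of $n(t)-N\lambda$, while $\phi(x^N(t))$ jumps by $O(1/N)$. Summation by parts bounds the sum by a constant times
\[
|n(0)-N\lambda|+|n(T)-N\lambda|+\frac1N\sum_t\big(1+|n_t^\circ-N\lambda|\big).
\]
The expectation of this is $O(\sqrt N)$.
\end{proof}

\subsection{Entropy of the assignment}

Let $\mathcal F$ be generated by all arrival times and job sizes, past and future. Let $\sigma_t$ be the map that assigns each job present at time $t$ to its server. Given $\mathcal F$, this is a time-inhomogeneous Markov chain on finite sets, started at the last time the cluster was empty.

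Write $w_j(\sigma)$ for the weight of server $j$, and $Y(\sigma)=\sum_jw_j(\sigma)=Ny$. For an event at $t$, let $J_t$ be the server of the job concerned. Define the relative entropy
\[
D_t=\sum_j\P(J_t=j\mid\sigma_t^\circ,\mathcal F)\,
\log\frac{\P(J_t=j\mid\sigma_t^\circ,\mathcal F)}{w_j(\sigma_t^\circ)/Y(\sigma_t^\circ)}\ \ge0 .
\]
It is finite, since $J_t$ is available in $\sigma_t^\circ$. For arrivals, $D_t=0$.

\begin{lemma}
\label{l:entropy}
We have $\E\sum_tD_t=O(\sqrt N)$, and
\[
\E\,|y(x^N(T))-y(x^N(0))|=O(N^{-1/4}).
\]
\end{lemma}

\begin{proof}
Let $\Pi(\sigma)$ be the product over servers of $w_0^{(k)}\cdots w_{i-1}^{(k)}$, where $k$ and $i$ are the type and queue length of the server. Put
\[
\mathcal E(t)=-\sum_\sigma\P(\sigma_t=\sigma\mid\mathcal F)\,
\log\frac{\P(\sigma_t=\sigma\mid\mathcal F)}{\Pi(\sigma)} .
\]
This process is stationary, and it is bounded for each $N$. Adding a job to server $j$ multiplies $\Pi(\sigma)$ by $w_j(\sigma)$. By the chain rule for entropy, the jump of $\mathcal E$ at an event is
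\[
\epsilon_t\,\E\big[\log Y(\sigma_t^\circ)-D_t\mid\mathcal F\big].
\]
Stationarity gives $\E\mathcal E(T)=\E\mathcal E(0)$ and $\E\sum_t\epsilon_t=0$. Consequently
\[
\E\sum_tD_t=-\E\sum_t\epsilon_t\log y(x_t^\circ)=O(\sqrt N),
\]
by Lemma \ref{l:cancel}.

Let $I_t$ be the change in $Y$ caused by adding a job to server $J_t$ in $\sigma_t^\circ$. Then $I_t$ is bounded, and $Y(\sigma_T)-Y(\sigma_0)=\sum_t\epsilon_tI_t$. If $J_t$ were chosen by the dispatch rule, the mean of $I_t$ would be $\phi(x_t^\circ)$, where
\[
\phi(x)=\frac1{y(x)}\sum_k\sum_{i<M_k}w_i^{(k)}x_i^{(k)}\big(w_{i+1}^{(k)}-w_i^{(k)}\big).
\]
With $\bar I_t=\E[I_t\mid\sigma_t^\circ,\mathcal F]$, we have
\[
Y(\sigma_T)-Y(\sigma_0)=\sum_t\epsilon_t\phi(x_t^\circ)
+\sum_t\epsilon_t\big(\bar I_t-\phi(x_t^\circ)\big)
+\sum_t\epsilon_t(I_t-\bar I_t).
\]
We bound the three sums in $L^1$. The first is $O(\sqrt N)$ by Lemma \ref{l:cancel}. Pinsker's inequality gives $|\bar I_t-\phi(x_t^\circ)|\le C\sqrt{D_t}$. There are $O(N)$ events on average, so the second sum is $O(N^{3/4})$ by the Cauchy--Schwarz inequality.

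In the third sum, the arrival terms are martingale differences. For a departure, the Markov property makes $J_t$ conditionally independent of $(\sigma_s)_{s\ge t}$, given $\sigma_t^\circ$ and $\mathcal F$. The departure terms are therefore martingale differences in reversed time. Both parts are $O(\sqrt N)$.
\end{proof}

\subsection{Stationary mean-field limit}

\begin{proof}[Proof of Theorem \ref{t:equal}]
Set $a_0=\lambda/\max\{y(x^N(0)),y_0\}$, and condition on the full state at time $0$, including the remaining job sizes. Couple each server with an isolated copy that has the same initial state and arrival rates $a_0w_i^{(k)}$. Use a separate marked Poisson process for each server, so that the copies are conditionally independent.

A server agrees with its copy until one of them accepts a job that the other does not. The expected ratio of servers for which this happens by time $T$ is at most
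\[
\int_0^T\E\,|\lambda-a_0\,y(x^N(t))|\,\d t .
\]
This tends to $0$ by Lemma \ref{l:entropy} and bounded convergence.

Next, couple each copy with a stationary queue that has the same rates. Both can be fed by thinning one Poisson stream of rate $\lambda\max_{k,i}w_i^{(k)}/y_0$. They agree from the first time when their initial jobs have left and the M/G/$\infty$ queue fed by this stream is empty. So the law of a copy converges as $T\to\infty$, uniformly in $a_0$ and in initial states with remaining sizes at most $R$. By M/G/$\infty$ domination, the expected ratio of servers with a remaining size above $R$ is at most $\lambda\int_R^\infty\bar G(s)\,\d s$, which tends to $0$ as $R\to\infty$.

Theorem \ref{t:erlang} and the law of large numbers for the copies now give
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\E\|x^N(T)-\nu(a_0)\|_1=0 .
\]
Stochastic monotonicity in $a$ gives $\|\nu(a_0)-\nu\|_1\le2|L(\nu(a_0))-\lambda|$. Also $L(x^N(T))=n(T)/N\to\lambda$ in $L^1$. We may therefore replace $\nu(a_0)$ by $\nu$ in the last display. The law of $x^N(T)$ does not depend on $T$, which completes the proof.
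\end{proof}

\section{Unequal core speeds}
\label{s:counter}

The intuition is as follows. A job taken by a fast server leaves a slow server idle. More idle slow servers then reduce the traffic to the fast ones. This is negative feedback with a delay, and it is only weakly damped when most jobs have almost the same size. A two-core server can add enough lag to make the feedback unstable.

\subsection{Response of a single server}

Consider an isolated server with one or two cores. Jobs are offered at rate $a\alpha(t)$, $t\in\mathbb R$, where $\alpha=1+v\ge0$ is bounded. Their durations follow a mixture of Erlang distributions with means at most $1$. The \emph{load} $\rho$ is $a$ times the mean duration.

For a function $f$ of the queue length with values in $[0,1]$, put $F[\alpha](t)=\E f(Q(t))$. When $f$ indicates a full server, we write $\beta[\alpha]$. For a kernel $h_n$ on $(0,\infty)^n$, write
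\[
h_n[v](t)=\int h_n(s_1,\dots,s_n)\prod_{j=1}^nv(t-s_j)\,\d s .
\]
A tilde denotes a Laplace transform. The next two lemmas are proved in the Appendix.

\begin{lemma}[Uniform expansion]
\label{l:smooth}
For $\rho\le1/8$, the following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] There are kernels $|h_n|\le\bar h_n$, $1\le n\le4$, with $\int\bar h_n\le C\rho$, such that for $0\le\alpha\le3$,
\[
\Big|F[\alpha]-F[1]-\sum_{1\le j<n}h_j[v]\Big|\le\bar h_n[\,|v|\,].
\]
Moreover, $\int e^{s/4}|h_1(s)|\,\d s\le C\rho$.
\item[(b)] Adding a further class of jobs whose load tends to $0$, with the total load at most $1/8$, changes $h_1$ by $o(1)$ in $L^1$.
\item[(c)] Let $\alpha$ be a stationary random process with $0<\alpha\le\bar\alpha$, where $\bar\alpha\ge1$. Put $V=\E[v^2/\alpha]$. Then
\begin{align*}
|\E F[\alpha]-F[1]|&\le C\rho\,(|\E v|+V),\\
|\E(\alpha\beta[\alpha])-\beta[1]|&\le C\min\{1,\rho\bar\alpha\}\,(|\E v|+V).
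\end{align*}
\end{enumerate}
\end{lemma}

\begin{lemma}[Lag of a two-core server]
\label{l:lag}
There are $\rho\le1/10$, $m\in\mathbb N$ and $\omega'>0$ with the following property. For a two-core server with load $\rho$ and Erlang durations of order $m$ and mean $1$, the first kernel $h$ of $\beta$ satisfies $\Im\tilde h(i\omega')>0$.
\end{lemma}

\subsection{Parameter setup}

Fix $\rho$, $m$, $h$ and $\omega'$ from Lemma \ref{l:lag}, and let $\beta_0=\beta[1]$ for that server. The function $q(\omega)=\Im\tilde h(i\omega)/\omega$ tends to $0$ at infinity. Let $\omega_0$ be its largest maximizer on $[\omega',\infty)$. Then
\begin{equation}
\label{eq:q}
q(\omega_0)>0,\qquad q(j\omega_0)<q(\omega_0)\quad(j\ge2).
\end{equation}
Set $\tau=2\pi/\omega_0$ and $\vartheta_0=1/(2q(\omega_0))$.

Let $g$ be a large integer, and let $\vartheta$ range over a small closed interval around $\vartheta_0$. Unless stated otherwise, $O$ and $o$ refer to $g\to\infty$, uniformly in $\vartheta$. There are two classes of jobs.
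\begin{itemize}
\item With probability $p=\rho g^{-4}$, a job is \emph{large}: Erlang of order $m$ and mean $1$.
\item Otherwise it is \emph{small}: Erlang of order $g^4$ and mean $g^{-8}$.
\end{itemize}
The servers are given in Table \ref{t:params}. We take $\lambda=g^4$ and choose $\gamma_S$ so that $y(\nu(g^4))=1$. Thus $a^*=g^4$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
type & threshold & core speed & $\gamma_k$\\
\hline\hline
$S$ & $1$ & $g^{-8}/\tau$ & $\gamma_S$\\ \hline
$P$ & $2$ & $1$ & $\vartheta g^{-4}$\\ \hline
$F$ & $1$ & $g^{8}$ & $g^{-3}$\\ \hline
\end{tabular}
\end{center}
\caption{Parameter setup for the counterexample}
\label{t:params}
\end{table}

These parameters are not normalized. To obtain the setup of Section \ref{s:cluster}, divide $\lambda$ and all $\gamma_k$ by $\sum_k\gamma_k$, and divide all sizes and speeds by the mean job size. This changes neither $a=\lambda/y$ nor any duration. We keep the unnormalized units.

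At rate $a^*$, a $P$ server has load $\rho$ from large jobs and at most $g^{-4}$ from small jobs. An $F$ server has load at most $g^{-8}$. Lemma \ref{l:smooth} applies to both.

\subsection{Mean-field equation}

The local state of a server records the class and phase of each of its jobs. Let $u$ consist of the three distributions of local states, one for each type. The mean-field equation is the forward equation of the three local Markov chains, with arrival rate
\[
a^*\alpha(t),\qquad \alpha(t)=1/y(t).
\]
It is smooth where $y>0$. Its equilibrium $u^*$ has $\alpha=1$, has positive coordinates, and does not depend on $\vartheta$.

The number of busy $F$ servers is dominated by an infinite-server queue that receives all jobs and serves them at speed $g^8$. The mean of this queue is at most $g^{-8}$ in our units. Hence $y\ge g^{-3}/2$ with stationary probability tending to $1$, and the loss probability tends to $0$.

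The stationary empirical processes $u^N(\cdot)$ have jumps of size $O(1/N)$ at total rate $O(N)$, so they are tight. Every subsequential limit is a stationary process whose paths solve the mean-field equation on $\mathbb R$, with $\alpha\le2g^3$. We call it a \emph{stationary limit}.

Along such a path, each component of $u$ is the law of an isolated server driven by $\alpha$, since that server forgets its initial state. The available mass of types $F$ and $P$ is $g^{-3}W[\alpha]$, where
\[
W[\alpha]=1-\beta_F[\alpha]+\frac{\vartheta}{g}\big(1-\beta_P[\alpha]\big).
\]
These types accept jobs at rate $g\alpha W[\alpha]$. Let $\kappa$ be the tail of the duration of a job on an $S$ server. The busy mass of type $S$ is the convolution $\kappa*(\lambda-g\alpha W[\alpha])$. Adding up the available masses gives
\begin{equation}
\label{eq:scalar}
\frac1\alpha-1=g\,\kappa*\big(\alpha W[\alpha]-W[1]\big)+g^{-3}\big(W[\alpha]-W[1]\big).
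\end{equation}

\subsection{Loss of stability}

Let $\tilde W$ be the transform of the first kernel of $W$, and put $A(z)=W[1]+\tilde W(z)$. By Lemma \ref{l:smooth}(a), both $\tilde W$ and $A-1$ are $O(1/g)$ uniformly on $\Re z\ge-1/4$. By part (b) and Vitali's theorem,
\begin{equation}
\label{eq:A}
A(z)=1+\frac\vartheta g\,b(z)+o(1/g),\qquad b(z)=1-\beta_0-\tilde h(z),
\end{equation}
locally uniformly on $\Re z>-1/4$. The linearization of \eqref{eq:scalar} has characteristic function
\[
\chi(z)=1+g\tilde\kappa(z)A(z)+g^{-3}\tilde W(z).
\]
The Laplace transform of a duration on an $S$ server is
\[
\varphi(z)=1-z\tilde\kappa(z)=(1-p)(1+z\tau g^{-4})^{-g^4}+p\,(1+z\tau g^8/m)^{-m}.
\]

The zeros of $\chi$ in $\Re z\ge0$ are exactly the eigenvalues of the Jacobian at $u^*$ in that half-plane, with multiplicity. To see this, note that the Jacobian is a rank-one perturbation of the stable matrix obtained by fixing $\alpha=1$. The ratio of their characteristic polynomials is $1$ plus the linear response of $y$ to $\alpha$. With $y_S=1-g^{-3}W[1]$, this ratio is
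\[
1-\frac{a^*\tilde\kappa\,y_S}{1+a^*\tilde\kappa}+g^{-3}\tilde W=\frac{\chi}{1+a^*\tilde\kappa}.
\]
The denominator is positive at $0$. Elsewhere in $\Re z\ge0$ it is nonzero, because $|z+a^*|>a^*|\varphi(z)|$.

\begin{lemma}
\label{l:roots}
For large $g$, there is $\vartheta_c=\vartheta_0+o(1)$ at which the eigenvalue assumptions of Theorem \ref{t:hopf} hold, with $\omega=\omega_0+O(1/g)$. At $\vartheta_c$,
\begin{equation}
\label{eq:chi}
\chi'(i\omega)=\frac{g\tau}{i\omega_0}(1+o(1)),\qquad
\chi(2i\omega)=\frac{\zeta}{2i\omega_0\,g}(1+o(1)),
\end{equation}
where $\zeta$ does not depend on $g$ and $\Re\zeta>0$.
\end{lemma}

\begin{proof}
For $z\ne0$ we have $\chi=(gA/z)(\Psi-\varphi)$, where
\[
\Psi(z)=1+\frac{z\,(1+g^{-3}\tilde W(z))}{gA(z)} .
\]

\emph{Large $z$.} On $\Re z\ge0$ we have $|\varphi|\le1$ and $\Psi=1+(z/g)(1+O(1/g))$. Hence
\[
|\Psi|^2\ge1-\frac{C|z|}{g^2}+\frac{|z|^2}{2g^2}.
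\]
All zeros in this half-plane therefore lie in a disc that does not depend on $g$.

\emph{Small $z$.} The contribution of large jobs to $\tilde\kappa(z)$ is a positive multiple of $(1-(1+s/m)^{-m})/s$, with $s=z\tau g^8$. For $\Re s\ge0$, $s\neq0$, the numerator has positive real part, so the quotient avoids $(-\infty,0]$. It tends to $1$ at $0$ and is asymptotic to $1/s$ at infinity. By compactness, its argument is at most $\pi-\theta$ in absolute value, for some $\theta>0$ that depends only on $m$.

A zero of $\chi$ requires $\tilde\kappa(z)+O(1/g)=0$. For a small fixed $\delta$ and $|z|\le\delta$, the contribution of small jobs plus the $O(1/g)$ term is close to $\tau$, and its argument is less than $\theta$ in absolute value. It cannot cancel the contribution of large jobs. So there is no zero with $|z|\le\delta$ and $\Re z\ge0$.

\emph{The remaining zeros.} On compact subsets of $\{\Re z>-1/4,\ z\ne0\}$, \eqref{eq:A} gives
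\[
\varphi(z)=e^{-z\tau}+O(g^{-4}),\qquad
\Psi(z)=1+\frac zg-\frac{\vartheta z\,b(z)}{g^2}+o(g^{-2}).
\]
By Hurwitz's theorem, the only candidates are one simple zero $z_j$ near each of finitely many points $ij\omega_0$, $j\neq0$. We include $j=\pm1,\pm2$ among them. Taking logarithms in $\varphi=\Psi$ gives
\begin{equation}
\label{eq:zj}
\Big(\tau+\frac1g\Big)z_j=2\pi ij+\frac{c_j(\vartheta)+o(1)}{g^2},\qquad
c_j(\vartheta)=-\frac{j^2\omega_0^2}2+ij\omega_0\vartheta\,b(ij\omega_0).
\end{equation}
For $j\ge1$,
\[
\Re c_j(\vartheta)=j^2\omega_0^2\big(\vartheta q(j\omega_0)-1/2\big).
\]
By \eqref{eq:q}, $\Re z_1$ vanishes at some $\vartheta_c=\vartheta_0+o(1)$, and there $\Re z_j<0$ for $j\ge2$. Write $z_1(\vartheta_c)=i\omega$.

Near these zeros, $(\Psi-\varphi)'=\tau+o(1)$. Since $A$ and $\tilde W$ are affine in $\vartheta$, we also have $\partial_\vartheta\Psi=-zb(z)/g^2+o(g^{-2})$. Implicit differentiation gives
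\[
\Re z_1'(\vartheta_c)=\frac{\omega_0^2q(\omega_0)+o(1)}{\tau g^2}>0 .
\]
Finally, \eqref{eq:zj} gives $\tau(2i\omega-z_2)=(\zeta+o(1))/g^2$, with $\zeta=2c_1(\vartheta_0)-c_2(\vartheta_0)$. Here $\Re\zeta=-\Re c_2(\vartheta_0)>0$. Both formulas in \eqref{eq:chi} now follow from $\chi=(gA/z)(\Psi-\varphi)$.
\end{proof}

\subsection{A stable periodic orbit}

Instability alone would not suffice, since trajectories that leave $u^*$ might return to it. We determine the direction of the bifurcation by harmonic balance, a classical method for feedback equations \cite{MC}.

\begin{lemma}
\label{l:orbit}
For large $g$ and $\vartheta$ slightly above $\vartheta_c$, the mean-field equation has an asymptotically stable periodic orbit. Its basin of attraction contains points arbitrarily close to $u^*$.
\end{lemma}

\begin{proof}
On the orbits of Theorem \ref{t:hopf}, write $\alpha-1=v=\sum_jv_je^{ij\Omega t}$. The critical eigenvector changes $y$, since otherwise it would be an eigenvector of the stable matrix above. We may therefore use $v_1=\xi>0$ as the amplitude. Then $v=2\xi\cos\Omega t+O(\xi^2)$ as $\xi\to0$.

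By Lemma \ref{l:smooth}(a), equation \eqref{eq:scalar} reads, up to terms of fourth order in $v$,
\begin{equation}
\label{eq:expand}
\sum_j\chi(ij\Omega)v_je^{ij\Omega t}=v^2-v^3-g\,\kappa*R[v]-g^{-3}R'[v].
\end{equation}
Here $R$ and $R'$ are the quadratic and cubic parts of $\alpha W$ and $W$, respectively. They are time-invariant forms with norm $O(1/g)$ on bounded functions.

At $i\omega$ and $2i\omega$ we have $1-\varphi=O(1/g)$, so $g\tilde\kappa=O(1)$ there. At $0$ we have $\chi(0)\sim g\tilde\kappa(0)$ and $\tilde\kappa(0)\ge\tau$. In the following limits, $\xi\to0$ with $g$ fixed. The harmonics $0$ and $2$ of \eqref{eq:expand} give
\[
\lim\frac{v_0}{\xi^2}=O(1/g),\qquad
\lim\frac{v_2}{\xi^2}=\frac{1+O(1/g)}{\chi(2i\omega)} .
\]
The second limit is of order $g$, by \eqref{eq:chi}. In the first harmonic, the cubic terms and the terms with $v_0$ have coefficients that are bounded in $g$. Therefore
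\[
\lim\frac{\chi(i\Omega)}{\xi^2}=(2+O(1/g))\lim\frac{v_2}{\xi^2}+O(1)
=\frac{2+o(1)}{\chi(2i\omega)},
\]
where $\chi(i\Omega)$ is taken at the parameter $\vartheta(\xi)$. This function has a simple zero at $z_1(\vartheta(\xi))$. Using \eqref{eq:chi},
\[
\lim\frac{z_1(\vartheta(\xi))-i\Omega}{\xi^2}
=-\frac{2+o(1)}{\chi'(i\omega)\,\chi(2i\omega)}
=\frac{4\omega_0^2}{\tau\zeta}\,(1+o(1)).
\]
The real part is positive for large $g$, so Theorem \ref{t:hopf} applies.
\end{proof}

\subsection{Stationary regime}

Fix $g$ and $\vartheta$ as in Lemma \ref{l:orbit}. The next argument compares escape times, in the manner of Freidlin and Wentzell \cite{FW}.

\begin{lemma}
\label{l:escape}
In every stationary limit, $\alpha(0)$ is not almost surely constant.
\end{lemma}

\begin{proof}
Apply Theorem \ref{t:kurtz} on successive time intervals near the stable orbit. We obtain neighbourhoods $U'\subset U$ of the orbit, with $u^*\notin\overline U$, and a constant $c>0$ such that the process started in $U'$ stays in $U$ for time $e^{cN}$ with probability tending to $1$.

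Let $U_\delta$ be the open ball of small radius $\delta$ around $u^*$. Choose $u'\in U_\delta$ in the basin of the orbit. The local chains are irreducible, and near $u^*$ each of their transitions occurs at a total rate of order $N$. From any state in $U_\delta$, the state nearest to $u'$ can thus be reached by at most $C\delta N$ prescribed jumps, each of which has probability bounded below. For small $\delta$, this happens within unit time with probability at least $e^{-C'\delta N}/2$. The constants $c$ and $C'$ do not depend on $\delta$. By Theorem \ref{t:kurtz}, the process then reaches $U'$ in bounded time with probability tending to $1$.

So there is a time $T_\delta$ with the following property. From any state in $U_\delta$, with probability at least $e^{-C'\delta N}/4$, the process begins an absence from $U_\delta$ of length $e^{cN}$ within time $T_\delta$. By the strong Markov property, the expected time spent in $U_\delta$ during $[0,e^{cN}]$ is at most $4T_\delta e^{C'\delta N}$. For $\delta<c/C'$, stationarity gives
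\[
\P(u^N(0)\in U_\delta)\le4T_\delta\,e^{(C'\delta-c)N}\to0 .
\]

If $\alpha(0)$ were constant in a stationary limit, then $u$ would be an equilibrium. The only equilibrium is $u^*$, which contradicts the last display.
\end{proof}

\subsection{Mean system time}

We have not identified the stationary limits, and the mean-field equation may have other attractors. The following calculation applies to all of them.

\begin{proof}[Proof of Theorem \ref{t:counter}]
Lemma \ref{l:escape} shows that no subsequence of $x^N(0)$ has a deterministic limit. Take any stationary limit, and put
\[
V=\E[v^2/\alpha]>0,\qquad D=\E(\alpha W[\alpha])-W[1].
\]
Apply Lemma \ref{l:smooth}(c) with $\bar\alpha=2g^3$. The $F$ servers have load at most $g^{-8}$, and the $P$ servers enter $W$ with the factor $\vartheta/g$. Hence
\[
D=\E v+O(1/g)(|\E v|+V),\qquad
\E W[\alpha]-W[1]=O(1/g)(|\E v|+V).
\]
The constants do not depend on the stationary limit.

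The mean busy mass of type $S$ is smaller than at the fixed point by $\Delta=g\tilde\kappa(0)D$. Since $1/\alpha-1=v^2/\alpha-v$, taking expectations in \eqref{eq:scalar} gives
\[
V=\Delta+D+O(1/g)(|D|+V).
\]
As $\tilde\kappa(0)\ge\tau$, we have $D=O(|\Delta|/g)$. It follows that $\Delta=(1+O(1/g))V$ and $\E v=O(V/g)$. By Lemma \ref{l:smooth}(c), the mean number of jobs at types $P$ and $F$ differs from its fixed point value by $O(g^{-3})V$. Therefore
\[
\E L=L(\nu)-(1+O(1/g))V<L(\nu),
\]
provided that $g$ was chosen large enough. Apply this to a subsequence along which $H^N$ tends to its upper limit. The loss probability vanishes, so Little's law gives $\limsup H^N<H$.

Now let job sizes be exponential with the same mean. The bound on the busy $F$ servers still holds, so the rate $a(t)=\lambda/y(t)$ is bounded along any stationary limit. Let $\bar a$ be its supremum along a path. Birth-death queues are stochastically increasing in the arrival rate, so $y(t)\ge y(\nu(\bar a))$ for all $t$. Thus $\bar a\,y(\nu(\bar a))\le\lambda$, that is, $\bar a\le a^*$. The same argument gives $\inf_ta(t)\ge a^*$. Hence $a(t)\equiv a^*$, so $x^N(0)\to\nu$ and $H^N\to H$.
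\end{proof}

\section{Conclusion and outlook}
\label{s:concl}

For JBT, monotone service rate curves and a unique, insensitive fixed point do not guarantee stationary mean-field convergence. Even the mean system time can depend on the job size distribution in the limit. In the multi-core loss model this cannot happen when all cores have the same speed. It can also be prevented, for any speeds, by choosing servers in proportion to their free cores \cite{BJP}.

The main remaining case is that of identical servers with a nonlinear service rate curve. There the departure times depend on the assignment, so the proof of Section \ref{s:equal} does not apply, while the construction of Section \ref{s:counter} needs different server types. It is also open how large the error of the mean-field prediction can be.

\begin{thebibliography}{99}
\bibitem{AKKR} R.~Atar, W.~Kang, H.~Kaspi, and K.~Ramanan. Long-time limit of nonlinearly coupled measure-valued equations that model many-server queues with reneging. \emph{SIAM J. Math. Anal.}, 55, 2023.
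\bibitem{BJP} T.~Bonald, M.~Jonckheere, and A.~Prouti\`ere. Insensitive load balancing. In \emph{Proc. ACM SIGMETRICS/Performance}, 2004.
\bibitem{BLP} M.~Bramson, Y.~Lu, and B.~Prabhakar. Randomized load balancing with general service time distributions. In \emph{Proc. ACM SIGMETRICS}, 2010.
\bibitem{Brumelle} S.~L. Brumelle. A generalization of Erlang's loss system to state dependent arrival and service rates. \emph{Math. Oper. Res.}, 3, 1978.
\bibitem{DN} R.~W.~R. Darling and J.~R. Norris. Differential equation approximations for Markov chains. \emph{Probab. Surveys}, 5, 2008.
\bibitem{FFG} R.~Fern\'andez, P.~A. Ferrari, and N.~L. Garcia. Loss network representation of Peierls contours. \emph{Ann. Probab.}, 29, 2001.
\bibitem{FS} S.~Foss and A.~L. Stolyar. Large-scale join-idle-queue system with general service times. \emph{J. Appl. Probab.}, 54, 2017.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
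\bibitem{HM} I.~Horv\'ath and M.~M\'esz\'aros. Mean-field analysis of load balancing principles in large scale systems. arXiv:2307.04360, 2023.
\bibitem{HSV} I.~A. Horv\'ath, Z.~Scully, and B.~Van Houdt. Mean field analysis of join-below-threshold load balancing for resource sharing servers. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 3(3), 2019.
\bibitem{JP} M.~Jonckheere and B.~J. Prabhu. Asymptotics of insensitive load balancing and blocking phases. arXiv:1605.02996, 2016.
\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{KV} G.~Kielanski and B.~Van Houdt. On the asymptotic insensitivity of the supermarket model in processor sharing systems. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 5(2), 2021.
\bibitem{Kuz} Y.~A. Kuznetsov. \emph{Elements of Applied Bifurcation Theory}, Chapters 3 and 5. Springer, 3rd edition, 2004.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
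\bibitem{LGY} X.~Liu, K.~Gong, and L.~Ying. Large-system insensitivity of zero-waiting load balancing algorithms. arXiv:2202.07971, 2022.
\bibitem{MC} A.~I. Mees and L.~O. Chua. The Hopf bifurcation theorem and its applications to nonlinear oscillations in circuits and systems. \emph{IEEE Trans. Circuits Syst.}, 26, 1979.
\bibitem{PG} B.~Prabhakar and R.~Gallager. Entropy and the timing capacity of discrete queues. \emph{IEEE Trans. Inform. Theory}, 49, 2003.
\bibitem{RSV} A.~Rybko, S.~Shlosman, and A.~Vladimirov. Spontaneous resonances and the coherent states of the queuing networks. \emph{J. Stat. Phys.}, 134, 2009.
\bibitem{VMM} T.~Vasantam, A.~Mukhopadhyay, and R.~R. Mazumdar. Insensitivity of the mean field limit of loss systems under SQ($d$) routeing. \emph{Adv. Appl. Probab.}, 51, 2019.
\end{thebibliography}

\appendix

\section{Uniform expansion for a single server}

We prove Lemma \ref{l:smooth}, using the clan of ancestors of \cite{FFG}. The offered jobs form a Poisson process of pairs $e=(t,s)$, the arrival time and the duration. Its intensity is $\alpha(t)\,\d t\,\Lambda(\d s)$, where $\int s\,\Lambda(\d s)=\rho$.

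A job \emph{covers} the times in $(t,t+s)$, whether or not it is accepted. The \emph{ancestors} of time $0$ are the jobs that cover $0$, the jobs that cover their arrival times, and so on. They determine $Q(0)$, and the set of ancestors grows when jobs are added.

Let $\P_3$ refer to $\alpha\equiv3$, and let $Z$ be the number of ancestors. It is dominated by the number of descendants in a branching process with Poisson($3\rho$) offspring. Since $3\rho\le3/8$, we have $\E_3Z^n\le C_n\rho$.

\emph{Part (a).} Let $\nabla_e$ denote the change caused by adding job $e$. First let $v$ have compact support. The perturbation formula for Poisson processes \cite[Chapter 19]{LP} states that, for $0\le\theta\le1$,
\[
\frac{\d^n}{\d\theta^n}F[1+\theta v](0)
=\int\E_{1+\theta v}\big[\nabla_{e_1}\cdots\nabla_{e_n}f(Q(0))\big]
\prod_{j=1}^nv(t_j)\,\d t_j\,\Lambda(\d s_j).
\]
The iterated difference vanishes unless every $e_j$ is an ancestor once all of them are added. By monotonicity, its expectation is bounded by $2^n$ times the $\P_3$-probability of this event. Define $\bar h_n(-t_1,\dots,-t_n)$ by integrating this bound over the durations. The Mecke formula \cite[Chapter 4]{LP} gives $\int\bar h_n\le(2/3)^n\E_3Z^n\le C\rho$.

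Taylor's formula proves the expansion. It extends to general $v$ by truncation, since there are finitely many ancestors. With $\bar\Lambda(s)=\Lambda(s,\infty)$, counting chains of ancestors gives $\bar h_1\le\sum_{j\ge1}(3\bar\Lambda)^{*j}$. For Erlang components with means at most $1$, we have $\int e^{s/4}\,3\bar\Lambda(s)\,\d s\le4\rho\le1/2$. This proves the exponential bound.

\emph{Part (b).} Compare $\nabla_ef(Q(0))$ with and without the new class, counting the latter as $0$ if $e$ belongs to that class. They differ only if, once $e$ is added, $e$ is an ancestor and some ancestor belongs to the new class. By the Mecke formula, the $L^1$ change in $h_1$ is at most
\[
C\,\E_3[Z;\ \text{some ancestor belongs to the new class}].
\]
The probability of this event is at most a constant times the added load, and $\E_3Z^2$ is bounded. The Cauchy--Schwarz inequality completes the argument.

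\emph{Part (c).} Put $\alpha'=\min\{\alpha,3\}=1+v'$. Then
\[
\alpha-\alpha'\le v^2/\alpha,\qquad (v')^2\le3v^2/\alpha .
\]
Passing from $\alpha'$ to $\alpha$ adds independent jobs. They affect $Q(0)$ only if one of them covers $0$ or the arrival time of an original ancestor. Hence $|F[\alpha]-F[\alpha']|\le\bar h_1[\alpha-\alpha']$, which has expectation at most $C\rho V$.

Part (a), stationarity and the Cauchy--Schwarz inequality give
\[
|\E F[\alpha']-F[1]|\le C\rho(|\E v|+V),\qquad
\E\big|v'(F[\alpha']-F[1])\big|\le C\rho V .
\]
The first claim follows. For the second, write
\begin{align*}
\alpha\beta[\alpha]-\beta[1]={}&(\alpha-\alpha')\beta[\alpha]+\alpha'(\beta[\alpha]-\beta[\alpha'])\\
&+v'\beta[1]+(1+v')(\beta[\alpha']-\beta[1]),
\end{align*}
and use $\beta[1]\le\rho$ and $\beta[\alpha]\le\min\{1,\rho\bar\alpha\}$. \qed

\section{Lag of a two-core server}

We prove Lemma \ref{l:lag}. Consider the stationary two-core server with arrival rate $\rho$ and Erlang durations of order $m$ and mean $1$. The transform of a duration is $\varphi_m(z)=(1+z/m)^{-m}$. Let $\beta_0$ be the probability that the server is full, and let $\pi(t)=\P(\text{full at }t\mid\text{full at }0)$.

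By the perturbation formula,
\[
h(t)=\rho(1-\beta_0)\big[\P(\text{full at }t\mid\text{acceptance at }0)
-\P(\text{full at }t\mid\text{available at }0)\big].
\]
Time reversal turns acceptances into departures. Theorem \ref{t:erlang} therefore gives
\[
h(t)=\beta_0\big[d(t)-\rho(1-\pi(t))\big],
\]
where $d(t)$ is the departure intensity at time $t$, given that the server is full at $0$. Departures come from the two initial jobs and from jobs accepted later, so
\[
\tilde d(z)=\frac{2(1-\varphi_m(z))}z+\rho\,\varphi_m(z)\Big(\frac1z-\tilde\pi(z)\Big).
\]
It follows that
\begin{equation}
\label{eq:factor}
\tilde h=\beta_0(1-\varphi_m)X,\qquad
X(z)=\frac{2-\rho(1-\beta_0)}z+\rho\int_0^\infty(\pi(t)-\beta_0)e^{-zt}\,\d t .
\end{equation}

Let $R_1,R_2$ be the remaining durations of the two initial jobs. We claim that, uniformly in $m$,
\begin{equation}
\label{eq:light}
\int_0^\infty\big|\pi(t)-\beta_0-\P(R_1>t)^2\big|\,\d t=O(\rho)\qquad(\rho\to0).
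\end{equation}
Feed the same arrivals to the initially full server and to a server with an independent stationary initial state. The expression inside the absolute value is the expectation of
\[
\mathbf 1\{\text{first is full at }t\}-\mathbf 1\{\text{second is full at }t\}-\mathbf 1\{t<\min(R_1,R_2)\}.
\]
This vanishes identically on the event $E$ that the second server starts empty and no job arrives before $R_1+R_2$. In all cases it vanishes after the busy period $B$ of an M/G/1 queue that starts with all the initial work and receives the same arrivals. We have
\[
\E B\le\frac{(2+\rho)\E R_1}{1-\rho},\qquad
\E[B;E]\ge(1-\rho)\,\E\big[(R_1+R_2)e^{-\rho(R_1+R_2)}\big].
\]
Since $\E R_1^2$ is bounded in $m$, we get $\E[B;E^c]=O(\rho)$. This proves \eqref{eq:light}.

As $m\to\infty$, $\P(R_1>t)^2$ converges to $(1-t)_+^2$ in $L^1$. Also
\[
\int_0^1(1-t)^2\cos\omega t\,\d t=\frac{2(\omega-\sin\omega)}{\omega^3}>0 .
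\]
Fix a small $\rho$. Then there are $c,C>0$ such that $\Re X(i\omega)\ge c$ and $|X(i\omega)|\le C$, for all $\omega\in[2\pi,2\pi+1]$ and all large $m$. Choose $\omega'$ slightly above $2\pi$, so that $c\sin\omega'>C(1-\cos\omega')$. Then
\[
\Im\big[(1-e^{-i\omega'})X(i\omega')\big]\ge c\sin\omega'-C(1-\cos\omega')>0 .
\]
Since $\varphi_m(i\omega')\to e^{-i\omega'}$, equation \eqref{eq:factor} gives $\Im\tilde h(i\omega')>0$ for large $m$. \qed

\end{document}
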